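\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}

\title{\bf\Large A Short Convergence Proof for the Majorized ADMM\\
with Indefinite Proximal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global convergence
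theorem of Li, Sun and Toh for the majorized alternating direction method of
multipliers (ADMM) with indefinite proximal terms. Both parts of the theorem
are proved, including their descent inequalities, for the whole range of
parameters. The proof applies one elementary inequality for forward--backward
steps twice and passes to the limit once. It uses no generalized Hessians and
no nonsmooth mean value theorem. It also shows that one hypothesis of the
theorem can be omitted. The non-ergodic and ergodic iteration-complexity
bounds follow as consequences.
\end{abstract}

{\small
\noindent{\bf Keywords.} Alternating direction method of multipliers,
Indefinite proximal terms, Majorization, Forward--backward step, Global
convergence

\smallskip
\noindent{\bf AMS subject classifications.} 90C25, 65K05, 47H05}

\section{Introduction}

The subject of this paper is the convex program
\begin{equation}\label{problem}
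 \min_{x\in\cX,\;y\in\cY}\bigl\{p(x)+f(x)+q(y)+g(y)\mid A^*x+B^*y=c\bigr\}.
\end{equation}
Here $\cX,\cY,\cZ$ are finite dimensional Euclidean spaces, $A:\cZ\to\cX$ and
$B:\cZ\to\cY$ are linear, and $c\in\cZ$. The functions $p,q$ are closed, proper
and convex, while $f,g$ are convex and have Lipschitz continuous gradients.

The ADMM \cite{GM75,GM76} minimizes the augmented Lagrangian of
\eqref{problem} in $x$, then in $y$, and then moves the multiplier with a
step-length $\tau$. Its convergence for $\tau\in(0,(1+\sqrt5)/2)$ is classical
\cite{FG83}, and Fazel et al.\ \cite{FPST} proved it in the presence of
positive semidefinite proximal terms. Li, Sun and Toh \cite{LST} replaced $f$
and $g$ by quadratic majorants and let the proximal terms be indefinite. Their
main result \cite[Theorem 4.1]{LST} has two parts, each made of a descent
inequality and a convergence statement. Part (a) allows every $\tau>0$ but
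assumes that certain residuals are square summable. Part (b) makes no
assumption on the iterates. It requires $\tau<(1+\sqrt5)/2$ and some operator
inequalities that depend on a parameter $\alpha\in(0,1]$.

The proof in \cite{LST} has three stages. A function-value estimate is derived
block by block for an arbitrary test point. Two consecutive $y$-steps are
compared by means of the generalized Jacobian of $\nabla g$ and Clarke's mean
value theorem. Finally, boundedness, optimality of cluster points and
uniqueness of the limit are established separately for each part.

The closest later work is that of Zhang, Wu and Zhang \cite{ZWZ}, who treated
the case $\alpha=1$ of Part (b) under weaker conditions. They improved the first
stage with a gradient inequality and followed \cite{LST} for the second. They
concluded with a residual bound and a positive definiteness lemma for two block
operators. Chen et al.\ \cite{CSTZ} allowed inexact subproblems under the same
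conditions. Ryu and Yin \cite[Chapter 8]{RY} analyzed a related linearized
method under different conditions on the proximal terms. Recently, Zhang, Liu
and Zhang \cite{ZLZ} wrote a reordered majorized ADMM with unit multiplier
step as a preconditioned forward--backward iteration. We know of no proof of
the whole theorem other than the original one.

Our proof simplifies the analysis in two ways. First, the first two stages are
instances of one lemma, which compares two forward--backward steps. A full
sweep over $(x,y)$ is such a step, and we compare it with the step that stays
at a solution. A $y$-update is also such a step, and we compare it with its
predecessor. The lemma follows in a few lines from convexity and majorization,
so no second-order nonsmooth analysis is needed. Second, the hypotheses of
Part (b) imply those of Part (a), so one limit argument serves both parts. This
route also gives a little more. The improvement of \cite{ZWZ} extends to
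$\alpha<1$ and to Part (a), and the hypothesis $\hS_f+S\succeq0$ of \cite{LST}
is not needed.

The individual tools are known. The Lyapunov functions, which belong to the
statement, and the interpolation in $\alpha$ are due to \cite{LST}. The gradient
inequality in Lemma \ref{lem}(a) is a form of the Baillon--Haddad theorem
\cite{BH} and is \cite[Lemma 3.2]{ZWZ}. Lemma \ref{lem}(b) is the usual
averagedness estimate for forward--backward steps, written with a forcing term
and a possibly indefinite metric; compare \cite[Proposition 3.5]{ZLZ}. Writing
both optimality conditions with one intermediate multiplier is a device from
\cite{HY,MS}. The comparison of consecutive $y$-steps appears in
\cite{FG83,FPST}, and the limit argument is the standard quasi-Fej\'er one
\cite{Com}. Everything we need from these works is proved below.

Section \ref{sec:pre} contains the assumptions and the lemma. Section
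\ref{sec:alg} recalls the algorithm and applies the lemma to it. The
convergence theorem is proved in Section \ref{sec:conv}. Section \ref{sec:rate}
deduces the complexity results of \cite{LST} from it.

\medskip
{\bf Notation.}
\begin{itemize}
\item For a self-adjoint operator $G$, possibly indefinite,
$\|v\|_G^2:=\ip{v}{Gv}$.
\item For a sequence $\{v^k\}$, $\Delta v^k:=v^{k+1}-v^k$.
\item We write $u:=(x,y)$, $w:=(x,y,z)$, $\theta(u):=p(x)+q(y)$,
$h(u):=f(x)+g(y)$ and $Ez:=(Az,Bz)$. Thus $E^*u=A^*x+B^*y$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Two assumptions are in force throughout.

\begin{assumption}\label{ass:maj}
The self-adjoint operators $\hS_f\succeq0$ and $\hS_g\succeq0$ satisfy, for all
$x,x',y,y'$,
\begin{align*}
 f(x)&\le\hat f(x;x'):=f(x')+\ip{\nabla f(x')}{x-x'}+\tfrac12\|x-x'\|^2_{\hS_f},\\
 g(y)&\le\hat g(y;y'):=g(y')+\ip{\nabla g(y')}{y-y'}+\tfrac12\|y-y'\|^2_{\hS_g}.
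\end{align*}
We put $\hS:=\Diag(\hS_f,\hS_g)$.
\end{assumption}

\begin{assumption}\label{ass:kkt}
The set $\cW^*$ of solutions $\bar w=(\bar u,\bar z)$ of the
Karush--Kuhn--Tucker system
\begin{equation}\label{kkt}
 -E\bar z\in\partial\theta(\bar u)+\nabla h(\bar u),\qquad E^*\bar u=c
\end{equation}
is nonempty.
\end{assumption}

In \cite{LST} it is assumed that \eqref{problem} is solvable and has a feasible
point in the relative interior of $\dom\theta$. This implies Assumption
\ref{ass:kkt} by \cite[Corollaries 28.2.2 and 28.3.1]{Roc}. Every
$\bar w\in\cW^*$ is a saddle point of the Lagrangian, so $\bar u$ solves
\eqref{problem} and $\bar z$ solves its dual.

For $s,t>0$ and any vectors $a,b$,
\begin{equation}\label{elem}
 s\|a\|^2+t\|b\|^2\ge\frac{st}{s+t}\,\|a-b\|^2,
\end{equation}
because the two sides differ by $\|sa+tb\|^2/(s+t)$. Our only other tool is the
following lemma.

\begin{lemma}\label{lem}
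Let $\vartheta$ be a proper convex function and $\ell$ a differentiable convex
function on a Euclidean space. Let $L$ and $G$ be self-adjoint, and suppose that
$\ell(v+\delta)\le\ell(v)+\ip{\nabla\ell(v)}{\delta}+\frac12\|\delta\|_L^2$ for
all $v,\delta$. Given points $u,u^+,v,v^+$, put $e:=u-v$ and $e^+:=u^+-v^+$.
\begin{itemize}
\item[$(a)$] We have
$\ip{\nabla\ell(u)-\nabla\ell(v)}{e^+}\ge-\frac14\|e^+-e\|_L^2$.
\item[$(b)$] If
\[
 -a\in\partial\vartheta(u^+)+\nabla\ell(u)+G(u^+-u)\quad\text{and}\quad
 -b\in\partial\vartheta(v^+)+\nabla\ell(v)+G(v^+-v),
\]
then
\[
 \|e\|_G^2-\|e^+\|_G^2\ \ge\ \|e^+-e\|^2_{G-\frac12L}+2\ip{a-b}{e^+}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta:=\frac12(e^+-e)$. Convexity and majorization give
\begin{align*}
 \ell(v)+\ip{\nabla\ell(v)}{e+\delta}&\le\ell(u+\delta)
   \le\ell(u)+\ip{\nabla\ell(u)}{\delta}+\tfrac12\|\delta\|_L^2,\\
 \ell(u)-\ip{\nabla\ell(u)}{e+\delta}&\le\ell(v-\delta)
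   \le\ell(v)-\ip{\nabla\ell(v)}{\delta}+\tfrac12\|\delta\|_L^2.
\end{align*}
Since $e+2\delta=e^+$, adding the two lines proves (a). By the monotonicity of
$\partial\vartheta$ and (a),
\[
 2\ip{a-b}{e^+}+2\ip{G(e^+-e)}{e^+}
 \le-2\ip{\nabla\ell(u)-\nabla\ell(v)}{e^+}\le\tfrac12\|e^+-e\|_L^2 .
\]
This is (b), because $2\ip{G(e^+-e)}{e^+}=\|e^+\|_G^2-\|e\|_G^2+\|e^+-e\|_G^2$.
\end{proof}

\section{The algorithm and two basic inequalities}\label{sec:alg}

The method of \cite{LST} reads as follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Majorized iPADMM.} Fix $\sigma,\tau>0$ and self-adjoint operators $S,T$
with $\hS_f+S+\sigma AA^*\succeq0$ and $\hS_g+T+\sigma BB^*\succeq0$. Starting
from $w^0\in\dom p\times\dom q\times\cZ$, compute for $k=0,1,\dots$
\begin{align*}
 x^{k+1}&\in\argmin_x\ p(x)+\hat f(x;x^k)+\ip{z^k}{A^*x}
   +\tfrac\sigma2\|A^*x+B^*y^k-c\|^2+\tfrac12\|x-x^k\|_S^2,\\
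 y^{k+1}&\in\argmin_y\ q(y)+\hat g(y;y^k)+\ip{z^k}{B^*y}
   +\tfrac\sigma2\|A^*x^{k+1}+B^*y-c\|^2+\tfrac12\|y-y^k\|_T^2,\\
 z^{k+1}&=z^k+\tau\sigma(A^*x^{k+1}+B^*y^{k+1}-c).
\end{align*}}}
\medskip

Let $\{w^k\}$ be a sequence generated in this way. Under either set of
convergence conditions in Theorem \ref{thm}, the subproblems are strongly convex
and hence uniquely solvable. Define
\[
 K_f:=\tfrac12\hS_f+S,\qquad K_g:=\tfrac12\hS_g+T,\qquad
 \mathcal G:=\Diag\bigl(\hS_f+S,\ \hS_g+T+\sigma BB^*\bigr),
\]
\[
 \mu:=\min(\tau,\tau^{-1}),\qquad \nu:=\min(\tau,1+\tau-\tau^2),
\]
and, for an arbitrary $\bar w\in\cW^*$,
\[
 \phi_k:=(\tau\sigma)^{-1}\|z^k-\bar z\|^2+\|u^k-\bar u\|_{\mathcal G}^2,\qquad
 \xi_k:=\|y^k-y^{k-1}\|^2_{\hS_g+T}.
\]
The constraint residuals after a full sweep and after half a sweep are
$r^k:=E^*u^k-c$ and
\begin{equation}\label{rho}
 \rho^k:=A^*x^{k+1}+B^*y^k-c=r^k+A^*\Delta x^k=r^{k+1}-B^*\Delta y^k .
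\end{equation}
The optimality condition of the $y$-subproblem is
\begin{equation}\label{ystep}
 -B(z^k+\sigma r^{k+1})\in\partial q(y^{k+1})+\nabla g(y^k)+(\hS_g+T)\Delta y^k,
\end{equation}
and that of the $x$-subproblem is
$-A(z^k+\sigma\rho^k)\in\partial p(x^{k+1})+\nabla f(x^k)+(\hS_f+S)\Delta x^k$.
Since $r^{k+1}=\rho^k+B^*\Delta y^k$, the two together say that
\begin{equation}\label{ustep}
 -E(z^k+\sigma\rho^k)\in\partial\theta(u^{k+1})+\nabla h(u^k)+\mathcal G\Delta u^k .
\end{equation}
The inclusions \eqref{kkt}, \eqref{ystep} and \eqref{ustep} all have the form
required by Lemma \ref{lem}(b).

\begin{proposition}\label{prop}
The iterates satisfy the following inequalities.
\begin{itemize}
\item[$(a)$] For $k\ge0$,
\begin{equation}\label{first}
 \phi_k-\phi_{k+1}\ge\|\Delta x^k\|^2_{K_f}+\|\Delta y^k\|^2_{K_g}
 +\sigma\|\rho^k\|^2+(1-\tau)\sigma\|r^{k+1}\|^2 .
\end{equation}
\item[$(b)$] If $K_g\succeq0$, then for $k\ge1$,
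\begin{equation}\label{second}
 \xi_k-\xi_{k+1}+\sigma\|\rho^k\|^2\ge
 \sigma\|r^{k+1}\|^2-(1-\mu)\sigma\|r^k\|^2+\nu\sigma\|B^*\Delta y^k\|^2 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) Apply Lemma \ref{lem}(b), with
$(\vartheta,\ell,L,G)=(\theta,h,\hS,\mathcal G)$, to the step $u^k\to u^{k+1}$ in
\eqref{ustep} and the step $\bar u\to\bar u$ in \eqref{kkt}. As
$E^*(u^{k+1}-\bar u)=r^{k+1}$ and $B^*\Delta y^k=r^{k+1}-\rho^k$, we get
\begin{align*}
 \|u^k-\bar u\|_{\mathcal G}^2-\|u^{k+1}-\bar u\|_{\mathcal G}^2
 \ge{}&\|\Delta x^k\|^2_{K_f}+\|\Delta y^k\|^2_{K_g}\\
 &+\sigma\|r^{k+1}-\rho^k\|^2+2\ip{z^k-\bar z+\sigma\rho^k}{r^{k+1}}.
\end{align*}
To obtain \eqref{first}, add the following consequence of
$\Delta z^k=\tau\sigma r^{k+1}$:
\[
 (\tau\sigma)^{-1}\bigl(\|z^k-\bar z\|^2-\|z^{k+1}-\bar z\|^2\bigr)
 =-2\ip{z^k-\bar z}{r^{k+1}}-\tau\sigma\|r^{k+1}\|^2 .
\]

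(b) Apply Lemma \ref{lem}(b), with $(\vartheta,\ell,L,G)=(q,g,\hS_g,\hS_g+T)$, to
the steps $y^k\to y^{k+1}$ and $y^{k-1}\to y^k$ in \eqref{ystep}. Put
$d:=B^*\Delta y^k$. As $G-\frac12L=K_g\succeq0$ and $z^k-z^{k-1}=\tau\sigma r^k$,
we get $\xi_k-\xi_{k+1}\ge2\sigma\ip{r^{k+1}+(\tau-1)r^k}{d}$. Adding
$\sigma\|\rho^k\|^2=\sigma\|r^{k+1}-d\|^2$ gives
\[
 \xi_k-\xi_{k+1}+\sigma\|\rho^k\|^2\ge
 \sigma\bigl(\|r^{k+1}\|^2+\|d\|^2+2(\tau-1)\ip{r^k}{d}\bigr).
\]
The pair $(1-\mu,1-\nu)$ equals $(1-\tau,1-\tau)$ for $\tau\le1$ and
$((\tau-1)/\tau,\,\tau(\tau-1))$ for $\tau\ge1$. Its entries are nonnegative and
have product $(\tau-1)^2$. Hence
$2(\tau-1)\ip{r^k}{d}\ge-(1-\mu)\|r^k\|^2-(1-\nu)\|d\|^2$, and \eqref{second}
follows.
\end{proof}

Inequality \eqref{first} is \cite[Lemma 3.3]{ZWZ}, and \eqref{second} is a
rearrangement of \cite[Lemma 3.3]{LST}. The latter is the estimate for which
\cite{LST} uses Clarke's mean value theorem.

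\section{Convergence analysis}\label{sec:conv}

\subsection{The global convergence}

\begin{theorem}\label{thm}
Let Assumptions {\rm\ref{ass:maj}} and {\rm\ref{ass:kkt}} hold, let $\{w^k\}$ be
generated by the Majorized iPADMM, and let $\bar w\in\cW^*$.
\begin{itemize}
\item[$(a)$] Let $\eta\in(0,\frac12)$, $\beta:=\eta(1-\eta)/(1-2\eta)$ and
$\psi_k:=\phi_k+\beta\sigma\|r^k\|^2$. Then for $k\ge0$,
\begin{equation}\label{descA}
 \psi_k-\psi_{k+1}\ge\|\Delta x^k\|^2_{K_f+\eta\sigma AA^*}
 +\|\Delta y^k\|^2_{K_g}+(1-\tau-\beta)\sigma\|r^{k+1}\|^2 .
\end{equation}
Suppose moreover that
\begin{gather}
 N:=\Diag\bigl(\hS_f+S+\eta\sigma AA^*,\ \hS_g+T+\eta\sigma BB^*\bigr)\succ0,
 \label{condA}\\
 \sum_{k=0}^\infty\Bigl(\|\Delta x^k\|^2_{\hS_f}
 +\|\Delta y^k\|^2_{\hS_g+\sigma BB^*}+\|r^{k+1}\|^2\Bigr)<\infty .\label{sumA}
\end{gather}
Then $\sum_k\|\Delta w^k\|^2<\infty$ and $\{w^k\}$ converges to a point of
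$\cW^*$. In particular, the limit of $\{(x^k,y^k)\}$ solves \eqref{problem} and
the limit of $\{z^k\}$ solves its dual.

\item[$(b)$] Let $K_g\succeq0$ and $\alpha\in(0,1]$. Put
$V_k:=\phi_k+(1-\alpha\mu)\sigma\|r^k\|^2+\alpha\xi_k$ and
\[
 H:=K_f+\tfrac12(1-\alpha)\sigma AA^*,\qquad M:=K_g+\alpha\nu\sigma BB^* .
\]
Then for $k\ge1$,
\begin{equation}\label{descB}
 V_k-V_{k+1}\ge\|\Delta x^k\|_H^2+\|\Delta y^k\|_M^2
 +\bigl(\alpha(1+\mu)-\tau\bigr)\sigma\|r^{k+1}\|^2 .
\end{equation}
Suppose moreover that $\tau\in(0,(1+\sqrt5)/2)$, $\alpha\in(\tau/(1+\mu),1]$ and
\begin{equation}\label{condB}
 H\succeq0,\qquad K_f+\sigma AA^*\succ0,\qquad M\succ0 .
\end{equation}
Then the convergence conclusions of Part $(a)$ hold.
\end{itemize}
\end{theorem}

\begin{proof}
We use \eqref{elem} together with the two relations
\begin{equation}\label{diffs}
 \rho^k-r^k=A^*\Delta x^k,\qquad B^*(y^k-\bar y)-r^k=-A^*(x^k-\bar x).
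\end{equation}

\noindent{\bf Proof of Part (a).}
For $(s,t)=(1-\eta,\beta)$ we have $st/(s+t)=\eta$. So \eqref{elem} and
\eqref{diffs} give
\[
 \|\rho^k\|^2+\beta\|r^k\|^2\ge\eta\|A^*\Delta x^k\|^2,\qquad
 (1-\eta)\|B^*(y^k-\bar y)\|^2+\beta\|r^k\|^2\ge\eta\|A^*(x^k-\bar x)\|^2 .
\]
The first inequality turns \eqref{first} into \eqref{descA}. The second shows
that
\begin{equation}\label{lower}
 \psi_k\ge(\tau\sigma)^{-1}\|z^k-\bar z\|^2+\|u^k-\bar u\|_N^2 .
\end{equation}
Now assume \eqref{condA} and \eqref{sumA}. The nonnegative numbers
\[
 \zeta_k:=\tfrac12\|\Delta u^k\|^2_{\hS}+\eta\sigma\|B^*\Delta y^k\|^2
 +(\tau+\beta)\sigma\|r^{k+1}\|^2
\]
are summable, and \eqref{descA} implies
\begin{equation}\label{fejer}
 \psi_{k+1}+\|\Delta u^k\|_N^2+\sigma\|r^{k+1}\|^2\le\psi_k+\zeta_k .
\end{equation}
Summing \eqref{fejer} and using \eqref{lower}, $N\succ0$ and
$\Delta z^k=\tau\sigma r^{k+1}$, we see that $\{w^k\}$ is bounded and
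$\sum_k\|\Delta w^k\|^2<\infty$. In particular $\Delta w^k$, $r^k$ and $\rho^k$
tend to zero.

Take a convergent subsequence $w^{k_i}\to w^\infty$. Its limit satisfies
$E^*u^\infty=c$. Since the graph of $\partial\theta$ is closed, letting
$k=k_i\to\infty$ in \eqref{ustep} shows that $w^\infty\in\cW^*$. We may therefore
choose $\bar w=w^\infty$. Then $\psi_{k_i}\to0$, and \eqref{fejer} gives
$\psi_k\le\psi_{k_i}+\sum_{j\ge k_i}\zeta_j$ for all $k\ge k_i$. Hence
$\psi_k\to0$, and $w^k\to w^\infty$ by \eqref{lower}.

\medskip
\noindent{\bf Proof of Part (b).}
By \eqref{elem} with $s=t=1$,
\begin{equation}\label{third}
 \sigma\|\rho^k\|^2\ge\tfrac12\sigma\|A^*\Delta x^k\|^2-\sigma\|r^k\|^2 .
\end{equation}
Add \eqref{first}, \eqref{second} and \eqref{third} with the weights $1$,
$\alpha$ and $1-\alpha$. The terms in $\rho^k$ cancel, leaving
\[
 \phi_k-\phi_{k+1}+\alpha(\xi_k-\xi_{k+1})\ge\|\Delta x^k\|_H^2+\|\Delta y^k\|_M^2
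 +(1-\tau+\alpha)\sigma\|r^{k+1}\|^2-(1-\alpha\mu)\sigma\|r^k\|^2 .
\]
This is \eqref{descB}.

It remains to show that the additional hypotheses imply \eqref{sumA}, and
\eqref{condA} for some $\eta$. Since $\mu\le1$, $\hS_f+S\succeq K_f$ and
$\hS_g+T\succeq K_g\succeq0$, we obtain from \eqref{elem} and \eqref{diffs}
\[
 V_k\ge\|x^k-\bar x\|^2_{K_f}
 +(1-\alpha)\sigma\bigl(\|B^*(y^k-\bar y)\|^2+\|r^k\|^2\bigr)
 \ge\|x^k-\bar x\|_H^2\ge0 .
\]
As $H\succeq0$, $M\succ0$ and $\alpha(1+\mu)>\tau$, summing \eqref{descB} shows
that $\|\Delta x^k\|_H^2$, $\|\Delta y^k\|^2$ and $\|r^k\|^2$ are summable. By
\eqref{rho}, so is $\|A^*\Delta x^k\|^2$. Because
$H+\frac12(1+\alpha)\sigma AA^*=K_f+\sigma AA^*\succ0$, so is $\|\Delta x^k\|^2$.
This proves \eqref{sumA}.

Finally, pick $\eta\in(\frac12(1-\alpha),\frac12)$. Then $K_f+\eta\sigma AA^*$ is
a convex combination, with positive weights, of $H\succeq0$ and
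$K_f+\sigma AA^*\succ0$. Likewise, $K_g+\eta\sigma BB^*$ is such a combination of
$K_g\succeq0$ and $K_g+\sigma BB^*\succeq M\succ0$. Thus $N-\frac12\hS\succ0$,
which gives \eqref{condA}, and Part (a) applies.
\end{proof}

\begin{remark}\label{rem}
Theorem \ref{thm} contains every assertion of \cite[Theorem 4.1]{LST}. That
statement also involves lower curvature operators
$0\preceq\Sigma_f\preceq\hS_f$ and $0\preceq\Sigma_g\preceq\hS_g$. Put
\[
 K_f':=\tfrac12\Sigma_f+S\preceq K_f,\qquad K_g':=\tfrac12\Sigma_g+T\preceq K_g .
\]
The left-hand sides of the two descent inequalities, the conditions
\eqref{condA}, \eqref{sumA} and $K_g\succeq0$, and the ranges of
$\eta,\alpha,\tau$ are the same in both statements. There are three
differences.
\begin{itemize}
\item After substituting $\Delta z^k=\tau\sigma r^{k+1}$, the right-hand side in
Part (a) of \cite{LST} is
\[
 \bigl(\sigma\|r^{k+1}\|^2+\|\Delta u^k\|_N^2\bigr)
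 -\bigl((\tau+\beta)\sigma\|r^{k+1}\|^2+\|\Delta x^k\|^2_{\hS_f-\frac12\Sigma_f}
 +\|\Delta y^k\|^2_{\hS_g-\frac12\Sigma_g+\eta\sigma BB^*}\bigr).
\]
This is the right-hand side of \eqref{descA} with $K_f',K_g'$ in place of
$K_f,K_g$, so it is no larger than ours.
\item The right-hand side in Part (b) of \cite{LST} is that of \eqref{descB} with
$H$ and $M$ replaced by $H_f:=K_f'+\frac12(1-\alpha)\sigma AA^*\preceq H$ and
$M_g:=K_g'+\alpha\nu\sigma BB^*\preceq M$. Again it is no larger than ours.
\item For convergence in Part (b), \cite{LST} assumes $H_f\succeq0$,
$K_f'+\sigma AA^*\succ0$, $M_g\succ0$ and $\hS_f+S\succeq0$. The first three
conditions imply \eqref{condB}, and the fourth is not needed.
\end{itemize}
\end{remark}

\subsection{A choice of proximal terms}

Omitting $\hS_f+S\succeq0$ does enlarge the class of admissible proximal terms.
Let $f\equiv0$, $\hS_f=0$, $\tau=1$ and $S=\lambda I-\sigma AA^*$, and let
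$K_g\succeq0$ with $K_g+\sigma BB^*\succ0$. The omitted hypothesis would force
$\lambda\ge\sigma\|A\|^2$. Here $H=\lambda I-\frac12(1+\alpha)\sigma AA^*$, and
$\alpha$ may be any number in $(\frac12,1]$. So Theorem \ref{thm}(b) gives
convergence for all $\lambda>\frac34\sigma\|A\|^2$. The same factor $\frac34$
was found by He, Ma and Yuan \cite{HMY} for the linearization of the second
subproblem.

\section{The analysis of iteration-complexity}\label{sec:rate}

In this section we assume the convergence conditions of either part of Theorem
\ref{thm}. These follow from the hypotheses of \cite[Theorems 5.1 and 5.2]{LST}
by the comparisons in Remark \ref{rem}. We use only that $\{w^k\}$ is bounded,
that $\sum_k\|\Delta w^k\|^2<\infty$, and that $r^{k+1}$ and $\rho^k$ are linear
functions of $\Delta w^k$.

\subsection{The non-ergodic iteration-complexity}

\begin{theorem}
Let $R_k:=\dist^2\bigl(0,\partial\theta(u^k)+\nabla h(u^k)+Ez^k\bigr)+\|r^k\|^2$
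and $\varepsilon_k:=(\theta+h)(u^k)-(\theta+h)(\bar u)$. Then
\[
 \min_{1\le i\le k}R_{i+1}=o(1/k)\qquad\text{and}\qquad
 \min_{1\le i\le k}|\varepsilon_i|=o(1/\sqrt k).
\]
\end{theorem}

\begin{proof}
By \eqref{ustep}, the vector
\[
 v^{k+1}:=\nabla h(u^{k+1})-\nabla h(u^k)-\mathcal G\Delta u^k
 +E(\Delta z^k-\sigma\rho^k)
\]
lies in $\partial\theta(u^{k+1})+\nabla h(u^{k+1})+Ez^{k+1}$. Its norm is
$O(\|\Delta w^k\|)$ because $\nabla h$ is Lipschitz. For $k\ge1$, the subgradient
inequalities at $\bar u$ and $u^k$ give
\[
 -\ip{\bar z}{r^k}\le\varepsilon_k\le\ip{v^k}{u^k-\bar u}-\ip{z^k}{r^k}.
\]
Hence $\{R_k\}_{k\ge1}$ and $\{\varepsilon_k^2\}_{k\ge1}$ are summable. Both
claims follow, since every summable sequence $a_i\ge0$ satisfies
$\frac k2\min_{1\le i\le k}a_i\le\sum_{i>k/2}a_i\to0$.
\end{proof}

\subsection{The ergodic iteration-complexity}

Put $F(w):=(\nabla h(u)+Ez,\ c-E^*u)$ and
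\[
 \tilde w^{i+1}:=(u^{i+1},\,z^i+\sigma r^{i+1}),\qquad
 \widehat w^k=(\widehat u^k,\widehat z^k):=\frac1k\sum_{i=1}^k\tilde w^{i+1}.
\]

\begin{theorem}
There is a constant $D$ such that, for all $k\ge1$ and all $w$ with
$\|w-\widehat w^k\|\le1$,
\[
 \theta(\widehat u^k)-\theta(u)+\ip{\widehat w^k-w}{F(w)}\le D/k .
\]
\end{theorem}

\begin{proof}
The points $w$ in question lie in a bounded set independent of $k$, and we may
assume $u\in\dom\theta$. Let
$\Gamma_i:=\theta(u^{i+1})-\theta(u)+\ip{\tilde w^{i+1}-w}{F(w)}$. The subgradient
inequality for \eqref{ustep}, together with \eqref{rho}, gives
\begin{align*}
 \Gamma_i\le{}&\ip{\nabla h(u)-\nabla h(u^i)}{u^{i+1}-u}
 -\ip{\mathcal G\Delta u^i}{u^{i+1}-u}\\
 &+\ip{z-z^i-\sigma\rho^i}{r^{i+1}}-\sigma\ip{B^*\Delta y^i}{E^*u-c}.
\end{align*}
The first term is at most $\frac14\|\Delta u^i\|^2_{\hS}$ by Lemma \ref{lem}(a).
With
\[
 \Phi_i:=\tfrac12\|u^i-u\|_{\mathcal G}^2+(2\tau\sigma)^{-1}\|z^i-z\|^2
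 +\sigma\ip{B^*y^i}{E^*u-c},
\]
the other three terms add up to
\[
 \Phi_i-\Phi_{i+1}-\tfrac12\|\Delta u^i\|_{\mathcal G}^2
 +\tfrac12\tau\sigma\|r^{i+1}\|^2-\sigma\ip{\rho^i}{r^{i+1}}.
\]
Thus $\Gamma_i\le\Phi_i-\Phi_{i+1}+C\|\Delta w^i\|^2$, with $C$ independent of $i$
and $w$. Since $|\Phi_i|$ is bounded uniformly in $i$ and $w$, we have
$\sum_{i=1}^k\Gamma_i\le D$ for a constant $D$. Dividing by $k$ and using the
convexity of $\theta$ finishes the proof.
\end{proof}

\end{document}
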